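\documentclass[12pt]{article}

\usepackage[left=2.5cm, right=2.5cm, top=3cm, bottom=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cL}{\mathcal{L}}

\title{On a Short Convergence Proof for the Primal-Dual Proximal Incremental Aggregated Gradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Zhou, Peng and Wang on the primal-dual proximal incremental aggregated gradient method (PD-PIAG) with extrapolation. The theorem states that the iterates obey an explicit bound, that the primal-dual gap of their first $M$ averages is $O(1/M)$, and that they converge to a saddle point. We read the method as a linearized alternating direction method with delayed gradients. The bilinear coupling is then absorbed by one exact identity, and the constants of the theorem can be read off from a single norm. All conclusions keep their original constants and hold under a weaker stepsize condition.
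\end{abstract}

\section{Introduction}
Let $f=\sum_{i=1}^N f_i$ be a sum of smooth convex functions on $\mathbb{R}^{d_1}$, let $h^\ast$ be the conjugate of a proper closed convex function $h$ on $\mathbb{R}^{d_2}$, and let $K\in\mathbb{R}^{d_2\times d_1}$. The problem studied here is
\begin{align}
\min_{x\in\mathbb{R}^{d_1}}\max_{y\in\mathbb{R}^{d_2}}\cL(x,y):=f(x)+\langle Kx,y\rangle-h^\ast(y).\label{problem}
\end{align}
It is the saddle point form of minimizing the regularized sum $f(x)+h(Kx)$. The same minimization can be written with a slack variable as
\begin{align}
\min_{x,s}\ f(x)+h(s)\quad\text{subject to}\quad Kx=s.\label{split}
\end{align}
Our proof analyzes an algorithm designed for \eqref{problem} in the variables of \eqref{split}.

When $K=I$ and $N$ is large, the proximal incremental aggregated gradient method (PIAG) saves work by reusing component gradients computed at earlier iterates. Its linear convergence under strong convexity was proved in \cite{AFJ,VGO}, and sharper guarantees, which cover the merely convex case, were given in \cite{FJ}.

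For general $K$ and exact gradients, a standard tool is the primal-dual method of Chambolle and Pock \cite{CP11,CP16}. It is a proximal point method in a suitable metric \cite{HYpd}, which leads to very short proofs of its ergodic rate \cite{LY}; see \cite{DY} for rates with larger stepsizes. It is also known to be a linearized form of the alternating direction method of multipliers (ADMM) for \eqref{split} \cite{EZC,CP11,ST}. Aggregated gradients with random sampling were used inside ADMM in \cite{ZK}, and primal-dual methods with bounded communication delays were analyzed under strong convexity in \cite{LP}.

Zhou, Peng and Wang \cite{ZPW} combined PIAG with the primal-dual method and called the result PD-PIAG. Their main theorem \cite[Theorem 3.1]{ZPW} allows arbitrary bounded delays and needs no strong convexity. Its proof, the only one we know of, follows \cite{CP11}. It carries indefinite cross terms through the summation and controls them by two differently weighted Young inequalities.

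\textbf{Contributions.} We prove all of \cite[Theorem 3.1]{ZPW} with no cross terms to estimate. The proof consists of a one-step inequality, a count of the delays and a passage to the limit. It also replaces $\sqrt{\tau\sigma}\|K\|$ in the stepsize condition by its square. The tools are not new. The slack variable comes from the equivalence in \cite{EZC,CP11,ST}. The block diagonal norm and the auxiliary sequence follow the analysis of ADMM by He and Yuan \cite{HYadmm}; see also \cite{GMM}. The bound on the delay error is that of \cite{AFJ}, used in \cite{ZPW} as well, and the last step is the usual quasi-Fej\'er argument \cite{Com}. What we add is the observation that, in these variables, the decrease of the norm pays directly for the delays and gives exactly the constants of \cite{ZPW}. No result of these papers is used without proof. The two strongly convex variants in \cite[Theorems 3.3 and 3.4]{ZPW} are separate results and are not treated here.

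\section{Notation, Preliminaries and the Algorithm}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|K\|$ for the operator norm. For a symmetric positive definite matrix $H$, put $\langle a,b\rangle_H:=\langle Ha,b\rangle$ and $\|a\|_H^2:=\langle a,a\rangle_H$. Expanding the squares shows that
\begin{align}
2\langle a-b,c-e\rangle_H=\|a-e\|_H^2-\|b-e\|_H^2-\|a-c\|_H^2+\|b-c\|_H^2.\label{four}
\end{align}
For a proper closed convex function $G$ with subdifferential $\partial G$, the point $p=\prox_G(v)$ minimizes $G+\frac12\|\cdot-v\|^2$ and is characterized by $v-p\in\partial G(p)$.

\subsection{Saddle points and the partial gap}
A pair $(\hat x,\hat y)$ is a saddle point of $\cL$ when
\begin{align}
\cL(\hat x,y)\leq\cL(x,\hat y)\qquad\text{for all }x\in\mathbb{R}^{d_1},\ y\in\dom h^\ast.\label{saddle}
\end{align}
This forces $\hat y\in\dom h^\ast$. Since $\cL(\cdot,y)=-\infty$ for $y\notin\dom h^\ast$, taking $x=\hat x$ or $y=\hat y$ shows that \eqref{saddle} is equivalent to the usual condition $\cL(\hat x,y)\le\cL(\hat x,\hat y)\le\cL(x,\hat y)$ for all $(x,y)$.

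For nonempty bounded closed sets $B_1\subset\mathbb{R}^{d_1}$ and $B_2\subset\mathbb{R}^{d_2}$, the partial primal-dual gap of \cite{CP11} is
\begin{align*}
\mathcal{G}_{B_1\times B_2}(x,y):=\max_{y'\in B_2}\cL(x,y')-\min_{x'\in B_1}\cL(x',y).
\end{align*}

\subsection{Assumptions}
The hypotheses are those of \cite{ZPW}. Convexity of each $f_i$, which is part of the problem statement there, is included in A1.
\begin{enumerate}
\item[A1] Each $f_i$ is convex and $L_i$-smooth, so that for all $u,v\in\mathbb{R}^{d_1}$,
\begin{align}
0\leq f_i(v)-f_i(u)-\langle\nabla f_i(u),v-u\rangle\leq\frac{L_i}{2}\|v-u\|^2.\label{A1}
\end{align}
We set $L:=\sum_{i=1}^N L_i$.
\item[A2] The function $h^\ast$, with values in $(-\infty,\infty]$, is convex, proper and lower semicontinuous.
\item[A3] There is an integer $T\geq0$ such that every delay $\tau_k^i$ lies in $\{0,1,\dots,T\}$.
\end{enumerate}

\subsection{Algorithm}
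Given stepsizes $\sigma,\tau>0$ and any starting point $(x_0,y_0)$, PD-PIAG with extrapolation computes, for $k\geq0$,
\begin{equation}\label{alg}
\left\{\begin{aligned}
g_k&=\sum_{i=1}^N\nabla f_i\big(x_{k-\tau_k^i}\big),\\
x_{k+1}&=x_k-\sigma g_k-\sigma K^T(2y_k-y_{k-1}),\\
y_{k+1}&=\prox_{\tau h^\ast}(y_k+\tau Kx_{k+1}).
\end{aligned}\right.
\end{equation}
Here $y_{-1}:=y_0$ and $x_j:=x_0$ for $j<0$. These are the usual conventions, and \cite{ZPW} uses them implicitly in passing from its inequality (29) to its inequality (30).

\section{Convergence Analysis}

\subsection{Sublinear convergence}
The stepsize condition in \cite{ZPW} is $\sqrt{\tau\sigma}\|K\|+\sigma L(T+1)^2<1$. It implies condition \eqref{cond} below, because $t^2\leq t$ on $[0,1]$. The following statement therefore contains \cite[Theorem 3.1]{ZPW}. We abbreviate
\begin{align*}
D(x,y):=\frac{\|x\|^2}{2\sigma}+\frac{\|y\|^2}{2\tau}.
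\end{align*}

\begin{theo}\label{main}
Suppose that A1--A3 hold, that $\cL$ has a saddle point $(\hat x,\hat y)$, and that
\begin{align}
\tau\sigma\|K\|^2+\sigma L(T+1)^2<1.\label{cond}
\end{align}
Then the iterates \eqref{alg} have the following properties.
\begin{enumerate}
\item[\rm(i)] With $C:=(1-\tau\sigma\|K\|^2)^{-1}$, for every $k\geq0$,
\begin{align*}
D(x_k-\hat x,y_k-\hat y)\leq C\,D(x_0-\hat x,y_0-\hat y).
\end{align*}
\item[\rm(ii)] For $M\geq1$ let $\bar x_M:=\frac1M\sum_{k=1}^Mx_k$ and $\bar y_M:=\frac1M\sum_{k=1}^My_k$. For every nonempty bounded closed set $B_1\times B_2$,
\begin{align*}
\mathcal{G}_{B_1\times B_2}(\bar x_M,\bar y_M)\leq\frac1M\max_{(x,y)\in B_1\times B_2}D(x_0-x,y_0-y).
\end{align*}
\item[\rm(iii)] The sequence $(x_k,y_k)$ converges to a saddle point $(x^\ast,y^\ast)$. In particular, this saddle point is the only cluster point of the iterates and of their averages.
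\end{enumerate}
\end{theo}

\textbf{Proof.}
\emph{The slack variable.} Define
\begin{align*}
s_k:=Kx_k+\frac{y_{k-1}-y_k}{\tau}\quad(k\geq0),\qquad S:=\frac1\sigma I-\tau K^TK\succeq\frac{1}{C\sigma}I.
\end{align*}
Then $s_0=Kx_0$, and the dual and primal updates in \eqref{alg} become
\begin{align}
s_{k+1}\in\partial h^\ast(y_{k+1}),\qquad g_k+K^Ty_{k+1}=S(x_k-x_{k+1})+\tau K^T(s_k-s_{k+1}).\label{admm}
\end{align}
Indeed, both sides of the equation equal $(x_k-x_{k+1})/\sigma+K^T(y_{k+1}-2y_k+y_{k-1})$. We measure triples $(x,s,y)$ with the matrix $H:=\operatorname{diag}(S,\tau I,\tau^{-1}I)$. By the definition of $S$, and since $C\ge1$,
\begin{align}
\tfrac12\|(x,Kx,y)\|_H^2=D(x,y),\qquad \tfrac12\|(x,s,y)\|_H^2\geq C^{-1}D(x,y).\label{norm}
\end{align}
Fix $x\in\mathbb{R}^{d_1}$ and $y\in\dom h^\ast$, and put
\begin{align*}
w:=(x,Kx,y),\qquad w_k:=(x_k,s_k,y_k),\qquad \tilde w_k:=(x_k,Kx_k,y_k).
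\end{align*}

\emph{One step.} In \eqref{A1} take $u=x_{k-\tau_k^i}$. Use the upper bound at $v=x_{k+1}$ and the lower bound at $v=x$, and sum over $i$:
\begin{align*}
f(x_{k+1})-f(x)\leq\langle g_k,x_{k+1}-x\rangle+\varepsilon_k,\qquad
\varepsilon_k:=\sum_{i=1}^N\frac{L_i}{2}\big\|x_{k+1}-x_{k-\tau_k^i}\big\|^2.
\end{align*}
The inclusion in \eqref{admm} gives $h^\ast(y_{k+1})-h^\ast(y)\le\langle s_{k+1},y_{k+1}-y\rangle$. Therefore
\begin{align}
&\cL(x_{k+1},y)-\cL(x,y_{k+1})-\varepsilon_k\nonumber\\
&\qquad\leq\langle g_k+K^Ty_{k+1},x_{k+1}-x\rangle+\langle s_{k+1}-Kx_{k+1},y_{k+1}-y\rangle\nonumber\\
&\qquad=\langle w_k-w_{k+1},\tilde w_{k+1}-w\rangle_H\label{inner}\\
&\qquad=\tfrac12\|w_k-w\|_H^2-\tfrac12\|w_{k+1}-w\|_H^2-r_k.\label{step}
\end{align}
Here \eqref{inner} uses the equation in \eqref{admm} and $s_{k+1}-Kx_{k+1}=(y_k-y_{k+1})/\tau$, and \eqref{step} is \eqref{four} with
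\begin{align}
r_k&:=\tfrac12\|w_k-\tilde w_{k+1}\|_H^2-\tfrac12\|w_{k+1}-\tilde w_{k+1}\|_H^2\nonumber\\
&\phantom{:}=\tfrac12\|x_k-x_{k+1}\|_S^2+\tfrac\tau2\|s_k-Kx_{k+1}\|^2.\label{res}
\end{align}
The last equality holds because $\|w_{k+1}-\tilde w_{k+1}\|_H^2=\|y_k-y_{k+1}\|^2/\tau$ cancels the third block of $\|w_k-\tilde w_{k+1}\|_H^2$.

\emph{Summation.} The difference $x_{k+1}-x_{k-\tau_k^i}$ is a sum of at most $T+1$ increments $x_{j+1}-x_j$ with $k-T\leq j\leq k$. Each $j$ belongs to at most $T+1$ such windows, and the increments with $j<0$ vanish. Also $\|x_{j+1}-x_j\|^2\leq2C\sigma r_j$ for $j\ge0$, by \eqref{res}. The Cauchy--Schwarz inequality thus gives
\begin{align}
\sum_{k=0}^{M-1}\varepsilon_k\leq\frac{L(T+1)^2}{2}\sum_{j=0}^{M-1}\|x_{j+1}-x_j\|^2\leq q\sum_{j=0}^{M-1}r_j,\qquad q:=C\sigma L(T+1)^2.\label{delay}
\end{align}
Condition \eqref{cond} says that $q<1$. Since $s_0=Kx_0$, the equality in \eqref{norm} applies to $w_0-w$, and summing \eqref{step} over $0\leq k<M$ yields
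\begin{align}
\sum_{k=1}^M\big[\cL(x_k,y)-\cL(x,y_k)\big]+\tfrac12\|w_M-w\|_H^2+(1-q)\sum_{k=0}^{M-1}r_k\leq D(x_0-x,y_0-y).\label{sum}
\end{align}
The three statements come from the three terms on the left.

(i) At $(x,y)=(\hat x,\hat y)$ all three terms are nonnegative, by \eqref{saddle} and \eqref{res}. Keep the second and apply the inequality in \eqref{norm}.

(ii) Keep the first term. By convexity of $f$ and $h^\ast$ it is at least $M[\cL(\bar x_M,y)-\cL(x,\bar y_M)]$. Now maximize over $B_1\times B_2$; points with $y\notin\dom h^\ast$ contribute $-\infty$.

(iii) By \eqref{sum} at $(\hat x,\hat y)$, the sequence $w_k$ is bounded and $\sum_k r_k<\infty$. Hence $\sum_k\varepsilon_k<\infty$ by \eqref{delay}. As $r_k\to0$, the second line of \eqref{res} gives $s_k-Kx_k\to0$, that is, $w_k-\tilde w_k\to0$. The first line then gives $w_k-\tilde w_{k+1}\to0$. So $w_k-w_{k+1}\to0$, and the inner product \eqref{inner} tends to $0$ for each fixed $w$.

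Choose a convergent subsequence $w_{k_n}$. Its limit has the form $w^\ast=(x^\ast,Kx^\ast,y^\ast)$. Taking $k=k_n-1$ in \eqref{inner} and using the lower semicontinuity of $h^\ast$, we obtain $\cL(x^\ast,y)\leq\cL(x,y^\ast)$ for all $x$ and all $y\in\dom h^\ast$. Thus $(x^\ast,y^\ast)$ is a saddle point. For $w=w^\ast$ the difference of Lagrangians in \eqref{step} is therefore nonnegative, and
\begin{align*}
\|w_M-w^\ast\|_H^2\leq\|w_{k_n}-w^\ast\|_H^2+2\sum_{k\geq k_n}\varepsilon_k\qquad\text{for all }M\geq k_n.
\end{align*}
The right side tends to $0$ as $n\to\infty$, so $w_M\to w^\ast$.
\qed

\subsection{Comparison with earlier proofs}
The convexity inequalities and the count of delay windows are the same as in \cite{ZPW}. The rest of that proof is shortened in three places.
\begin{enumerate}
\item In \cite[(27)--(30)]{ZPW} the coupling term is split into three pieces. Two are telescoped, and the third is bounded by Young's inequality, which leaves a lagged dual increment to be absorbed in the sum. Here the equalities \eqref{inner} and \eqref{step} replace these steps. They lose nothing, which is why \eqref{cond} suffices.
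\item In \cite[(31)--(33)]{ZPW} a second Young inequality, with other weights, removes the cross term left at time $M$ and produces $C$. Here no such term arises, and $C$ comes from the lower bound on $S$.
\item For the limit statements, \cite{ZPW} uses one argument for cluster points of the averages, a fixed point argument for those of the iterates, and a new summation with cross terms at both ends. Here there is one passage to the limit, after which the squared distance to $w^\ast$ decreases up to summable errors.
\end{enumerate}

One could instead try to add delays to the short proximal point proof of \cite{HYpd,LY}. For \eqref{alg}, that proof applies to the staggered pairs $(x_{k+1},y_k)$, starting from $(x_1,y_0)$, in a norm with off-diagonal blocks $K$ and $K^T$. It therefore bounds different averages by a different initial distance, and recovering (i) and (ii) takes further estimates for the first and last half steps. The triples $w_k$ keep the indices of the theorem, and the two relations in \eqref{norm} give its two constants directly.

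\section{Conclusion}
After the slack variable of \eqref{split} is restored, one step of PD-PIAG decreases a block diagonal squared distance to any saddle point, up to an error caused by the delayed gradients. In total these errors use at most a fraction $q<1$ of the decrease. The bound on the iterates, the $O(1/M)$ gap estimate and the convergence to a saddle point all follow from the resulting inequality \eqref{sum}, with the constants of \cite{ZPW} and under the weaker condition \eqref{cond}.

\end{document}
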